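\documentclass[twoside,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{mathptmx,parskip,amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\fA}{\mathfrak{A}}
\newcommand{\fB}{\mathfrak{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{A Sharp Solvability Threshold and Deterministic Iteration Counts for Periodic Stochastic Game-Theoretic Riccati Equations with Strongly Convergent Random-Matrix Coefficients}
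\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study periodic Stochastic Game-Theoretic Riccati Differential Equations as the state dimension tends to infinity. The state and both controls may enter the noise, and the state weight is positive semidefinite. We assume that the coefficients converge strongly, as polynomials in normalized Gaussian matrices do, to a limit that is detectable and that the two players can jointly stabilize. We prove that the critical penalty level, above which a positive semidefinite stabilizing solution with the sign condition of the game exists, converges to a nonrandom threshold. Above the threshold the solution converges strongly. There the dual-layer Riccati iteration reaches tolerance $\varepsilon$ in at most $\log_2\log_2(1/\varepsilon)+O(1)$ outer steps, uniformly over large dimensions, and for all but countably many $\varepsilon$ the number of steps is eventually a deterministic constant. For Gaussian polynomial coefficients, a different count has probability exponentially small in the dimension. For a time-invariant Gaussian ensemble in which the players act only through the diffusion, we compute the threshold exactly as the value of a min--max problem over scalar sequences.

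\noindent\textbf{Keywords:} Stochastic Game-Theoretic Riccati Differential Equations; Stabilizing Solutions; Random Matrices; Strong Convergence; Iteration Counts
\end{abstract}

\section{Introduction}

The object of this paper is the Stochastic Game-Theoretic Riccati Differential Equation (SGTRDE)
\begin{equation}\label{eq:ric}
\begin{aligned}
\dot X&+A_0^*X+XA_0+\sum_{k=1}^rA_k^*XA_k+M\\
&-\Big[XB_0+\sum_{k=1}^rA_k^*XB_k\Big]\Big[R_\gamma+\sum_{k=1}^rB_k^*XB_k\Big]^{-1}\Big[B_0^*X+\sum_{k=1}^rB_k^*XA_k\Big]=0,\qquad t\ge0,
\end{aligned}
\end{equation}
for a self-adjoint $n\times n$ matrix $X(t)$ with $n$ large. The coefficients $A_k$, $B_k=(B_{k1}\ B_{k2})$ and $M\succeq0$ are continuous and $\theta$-periodic, and $R_\gamma=\operatorname{diag}(-\gamma^2I,I)$. The \emph{level} $\gamma>0$ is the penalty on the maximizing player of the underlying zero-sum game. Write $R(X)=R_\gamma+\sum_{k\ge1}B_k^*XB_k$ in blocks $R_{ij}(X)$. We call a solution \emph{admissible} if it is $\theta$-periodic, positive semidefinite, and satisfies
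\begin{equation}\label{eq:sign}
R_{22}(X)\succ0,\qquad R^\sharp(X):=R_{11}(X)-R_{12}(X)R_{22}(X)^{-1}R_{21}(X)\prec0 .
\end{equation}

Conditions for the existence of a stabilizing solution of this kind are given in \cite{DAM}; see \cite{Sun} for finite horizons. Its computation by a sequence of sign-definite Riccati equations began with \cite{LFAR} and was carried to stochastic and periodic equations in \cite{FA,DI,D15}. Wang \cite{W,W2} treated games in which both controls enter the noise. The convergence theorem of \cite{W} assumes that a set $\mathcal A^\Sigma$ of successful strategies of the minimizer is nonempty, and it gives no rate. The experiments in \cite{W} show more than that theorem explains. On $20{,}000$ random instances of dimensions $1$ to $20$, between $8$ and $15$ outer steps sufficed, and the reported fluctuations of the iteration counts shrank as the dimension grew. This raises two questions. When is a typical large game solvable? Does the work needed to solve it become predictable?

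Random instances are also used as tests elsewhere in this field \cite{DBH}, but the limit theorems known to us concern other problems. Spectra of solutions of \emph{linear} Lyapunov equations with random-matrix coefficients are studied in \cite{PR,Feng}. Asymptotically deterministic halting times are known for conjugate gradients and for first-order methods on least-squares problems \cite{DT,PMPP}. Riccati equations over a fixed algebra are treated in \cite{Bunce} (definite case, $C^*$-algebras) and \cite{Sasane} ($H_\infty$ case, commutative algebras). We know of no earlier limit theorem for the critical level of a game with general random-matrix coefficients.

We answer both questions for coefficients that converge strongly in the sense of \cite{HT}, with a limit that is detectable and stabilizable by the two players together. The random matrices are drawn once and are known to both players.
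\begin{itemize}
\item \emph{Threshold} (Theorem~\ref{thm:main}). There is a nonrandom $\gamma_\infty\in[0,\infty]$ such that, for all large $n$, equation \eqref{eq:ric} has an admissible stabilizing solution if $\gamma>\gamma_\infty$ and no admissible solution if $\gamma<\gamma_\infty$. In the first case the eigenvalue distribution and the extreme eigenvalues of the solution converge.
\item \emph{Iteration counts} (Theorem~\ref{thm:main}, Corollary~\ref{cor:prob}). For $\gamma>\gamma_\infty$ the algorithm of \cite{W} converges quadratically, uniformly over large $n$. Outside a countable set of tolerances, its iteration count is eventually constant. For Gaussian polynomial coefficients this fails with probability at most $e^{-cn}$.
\item \emph{Exact value} (Theorem~\ref{thm:exact}). For a time-invariant Gaussian ensemble in which the players act only through the diffusion, $\gamma_\infty$ is given by an explicit scalar formula. Here no stabilizability assumption is needed.
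\end{itemize}
Nothing is asserted at $\gamma=\gamma_\infty$, or about solutions that are not positive semidefinite.

Strong convergence controls fixed polynomials in the coefficients. Solvability, in contrast, is a statement about all strategies, and a large game might be solvable only through strategies whose norms diverge or which no fixed polynomial approximates. Proposition~\ref{prop:exist} excludes both possibilities. Without joint stabilizability the conclusion can fail (Remark~\ref{rem:needed}).

Section~\ref{sec:pre} sets up the game, the algorithm and the random model. Section~\ref{sec:main} proves dimension-free estimates, then the limit theorem, then the exact formula. Section~\ref{sec:ex} gives examples.

\section{Preliminaries}\label{sec:pre}

\subsection{Notation}
\begin{itemize}
\item $H$ is a separable complex Hilbert space, and $\fA$ is a unital $C^*$-algebra of bounded operators on $H$. The matrix case is $H=\mathbb C^n$.
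\item $X\succ0$ means that $X\succeq\delta I$ for some $\delta>0$. For a function of time, $\|X\|_\infty=\max_{0\le t\le\theta}\|X(t)\|$.
\item ``Periodic'' means $\theta$-periodic. Continuity and differentiability refer to the operator norm. The argument $t$ is usually omitted.
\item $C$ is a constant that may change from line to line. It never depends on the initial time, the horizon or the trajectory.
\end{itemize}

\subsection{The Game and Its Critical Level}

A \emph{data set $\Sigma$ over $\fA$} consists of continuous periodic functions $A_k(t),M(t)\in\fA$ and $B_{ki}(t)\in\fA^{1\times m}$, with $M\succeq0$. The integers $r$ and $m$ are fixed. In the matrix case each player has $mn$ inputs, and fewer inputs are represented by zero columns.

\begin{remark}
In \cite{W} there is a cross weight $L$ and a general control weight $R$, with $R_{22}\succ0$, Schur complement $R^\sharp\prec0$, and $M-LR^{-1}L^*\succeq0$. The substitution
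\[
u=-R^{-1}L^*x+\begin{pmatrix}I&0\\-R_{22}^{-1}R_{21}&I\end{pmatrix}\operatorname{diag}\big((-R^\sharp)^{-1/2},R_{22}^{-1/2}\big)\,v
\]
reduces that equation to \eqref{eq:ric} with $\gamma=1$. It changes neither the solutions nor the iteration below.
\end{remark}

Let $w_1,\dots,w_r$ be independent Brownian motions. A \emph{trajectory} from $\xi\in H$ on $[t_0,T]$ is a triple $\zeta=(x,u_1,u_2)$, where $u=(u_1,u_2)$ is progressively measurable and square integrable, and
\[
dx=(A_0x+B_0u)\,dt+\sum_{k=1}^r(A_kx+B_ku)\,dw_k,\qquad x(t_0)=\xi .
\]
Player 1 maximizes and Player 2 minimizes
\[
J(\zeta)=\|\zeta\|_+^2-\gamma^2\|u_1\|^2,\qquad
\|\zeta\|_+^2=\E\int_{t_0}^T\big(\ip{Mx}{x}+|u_2|^2\big)dt,\qquad \|u_1\|^2=\E\int_{t_0}^T|u_1|^2dt .
\]
For a self-adjoint $C^1$ function $X$, define the quadratic forms
\begin{align*}
\cD[X](x,u)&=\ip{\dot Xx}{x}+2\operatorname{Re}\ip{Xx}{A_0x+B_0u}+\sum_{k=1}^r\ip{X(A_kx+B_ku)}{A_kx+B_ku},\\
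\cQ_\gamma[X](x,u)&=\cD[X](x,u)+\ip{Mx}{x}+|u_2|^2-\gamma^2|u_1|^2 .
\end{align*}
It\^o's formula gives
\begin{equation}\label{eq:ito}
J^X(\zeta):=J(\zeta)+\E\ip{X(T)x(T)}{x(T)}=\ip{X(t_0)\xi}{\xi}+\E\int_{t_0}^T\cQ_\gamma[X](x,u)\,dt .
\end{equation}
If $T=\infty$, $X$ is periodic and $x$ is square integrable, the same holds without the terminal term.

Write \eqref{eq:ric} as $\dot X+\cG(X)=0$, and put
\[
\Delta(X)=\dot X+\cG(X),\qquad F(X)=\begin{pmatrix}F_1(X)\\F_2(X)\end{pmatrix}=-R(X)^{-1}\Big[B_0^*X+\sum_{k=1}^rB_k^*XA_k\Big],
\]
\[
W(X)=-R_{22}(X)^{-1}R_{21}(X),\qquad v_1^X=u_1-F_1(X)x,\qquad v_2^X=u_2-F_2(X)x-W(X)v_1^X .
\]
Completing squares, we obtain
\begin{equation}\label{eq:sq}
\begin{aligned}
\cQ_\gamma[X](x,u)&=\ip{\Delta(X)x}{x}+\ip{R(X)(u-F(X)x)}{u-F(X)x}\\
&=\ip{\Delta(X)x}{x}+\ip{R^\sharp(X)v_1^X}{v_1^X}+\ip{R_{22}(X)v_2^X}{v_2^X}.
\end{aligned}
\end{equation}
The first line needs only the invertibility of $R(X)$, and the second holds under \eqref{eq:sign}.

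Suppose that $X$ solves \eqref{eq:ric}, and let $\zeta_X$ be the trajectory from $\xi$ with $u=F(X)x$. If $\zeta$ also starts from $\xi$, then $\zeta$ and $\zeta-\zeta_X$ have the same process $u-F(X)x$. Hence
\begin{equation}\label{eq:pyth}
J^X(\zeta)=\ip{X(t_0)\xi}{\xi}+J^X(\zeta-\zeta_X).
\end{equation}

A periodic gain $\Theta$ is \emph{stabilizing} if $u=\Theta x$ gives $\E|x(t)|^2\le Ce^{-c(t-t_0)}|\xi|^2$ for some $c>0$. A solution $X$ is stabilizing if $F(X)$ is. For a stabilizing $\Theta$, the Lyapunov equation $\cD[P](x,\Theta x)=-|x|^2$ has a periodic solution $P\succeq0$. Then $\cD[P](x,u)\le-\frac12|x|^2+C|u-\Theta x|^2$, so every trajectory satisfies
\begin{equation}\label{eq:iss}
\E\int_{t_0}^T|x|^2dt\le C\Big(|\xi|^2+\E\int_{t_0}^T|u-\Theta x|^2dt\Big).
\end{equation}

\begin{definition}
A \emph{certificate of level $\gamma$} is a triple $(Y,K,W)$ of continuous periodic operator-valued functions, with $Y\succeq0$ of class $C^1$, such that
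\[
\cQ_\gamma[Y]\big(x,(u_1,Kx+Wu_1)\big)\le0\qquad\text{for all }t,\ x,\ u_1 .
\]
Its values need not lie in $\fA$. The \emph{critical level} $\gamma_*(\Sigma)\in[0,\infty]$ is the infimum of the levels of all certificates.
\end{definition}

A certificate remains one at every higher level. By \eqref{eq:sq}, an admissible solution $X$ together with the rule $v_2^X=0$ is a certificate. So is every pair in the set $\mathcal A^\Sigma$ of \cite{W}, together with the solution of its auxiliary equation. Neither can therefore exist when $\gamma<\gamma_*(\Sigma)$.

We use two hypotheses. In each, $\delta>0$, and the functions are periodic with entries in $\fA$.
\begin{itemize}
\item[(H1)] \emph{Detectability.} There is a $C^1$ function $\Pi\succeq0$ with $\cD[\Pi](x,0)\le\ip{Mx}{x}-\delta|x|^2$.
\item[(H2)] \emph{Joint stabilizability.} There are a $C^1$ function $P\succeq0$ and a continuous gain $\Theta$, using the inputs of both players, with $\cD[P](x,\Theta x)\le-\delta|x|^2$.
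\end{itemize}
If $M\succ0$, then (H1) holds with $\Pi=0$. Under the detectability assumption of \cite{W} with a periodic output injection, it holds with $\Pi$ a small multiple of the Lyapunov function of the injected system. Hypothesis (H1) gives
\begin{equation}\label{eq:Pi}
\cD[\Pi](x,u)\le\ip{Mx}{x}-\tfrac\delta2|x|^2+C|u|^2 ,
\end{equation}
and therefore every trajectory satisfies
\begin{equation}\label{eq:det}
\E\int_{t_0}^T|x|^2dt\le C\big(|\xi|^2+\|\zeta\|_+^2+\|u_1\|^2\big).
\end{equation}
Hypothesis (H2) gives a constant $\kappa$ such that
\begin{equation}\label{eq:kappa}
\text{from every $(t_0,\xi)$ some trajectory on $[t_0,\infty)$ has }\ \|\zeta\|_+\le\kappa|\xi|\ \text{ and }\ \|u_1\|\le\kappa|\xi| .
\end{equation}

\subsection{The Dual-Layer Algorithm}\label{sec:alg}

Let $X$ be periodic and $C^1$, with \eqref{eq:sign} and $\Delta(X)\succeq0$. Let $\Sigma^X$ be the data set obtained from $\Sigma$ by the replacements
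\[
A_k\to A_k+B_kF(X),\qquad B_{k1}\to0,\qquad B_{k2}\to B_{k2}R_{22}(X)^{-1/2},\qquad M\to\Delta(X).
\]
Player 1 has no influence in $\Sigma^X$. Its Riccati equation is therefore sign-definite and independent of the level; it is equation (22) of \cite{W}. By \eqref{eq:sq}, the form $\cQ^X$ of $\Sigma^X$ satisfies
\begin{equation}\label{eq:inner}
\cQ^X[Z]\big(x,(0,v)\big)=\cQ_\gamma[X+Z]\big(x,\,F(X)x+(0,R_{22}(X)^{-1/2}v)\big).
\end{equation}
The algorithm is as follows.
\begin{enumerate}
\item Set $X^{(0)}=0$.
\item For $h\ge0$, let $Z^{(h)}$ be the periodic stabilizing solution for $\Sigma^{X^{(h)}}$, and set $X^{(h+1)}=X^{(h)}+Z^{(h)}$.
\end{enumerate}
As inner solver we take backward integration, one period at a time. For $j\ge1$, let $Z^{(h,j)}$ be the restriction to $[0,\theta]$ of the solution for $\Sigma^{X^{(h)}}$ that vanishes at time $j\theta$. The \emph{outer} and \emph{inner iteration counts}, taken along the exact outer iterates, are
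\[
\nu(\varepsilon)=\min\{h:\|Z^{(h)}\|_\infty<\varepsilon\},\qquad
\nu^{(h)}(\varepsilon)=\min\{j:\|Z^{(h,j+1)}-Z^{(h,j)}\|_\infty<\varepsilon\}.
\]

\subsection{Strongly Convergent Coefficients}

Let $n$ run through an infinite set of integers. Let $\mathbf G_n$ be a tuple of $n\times n$ matrices of fixed length, let $\mathbf g$ be a tuple generating $\fA$, and let $\tau$ be a tracial state on $\fA$. The tuples \emph{converge strongly} if
\[
\|p(\mathbf G_n)\|\to\|p(\mathbf g)\|,\qquad \tfrac1n\operatorname{Tr}p(\mathbf G_n)\to\tau(p(\mathbf g))
\]
for every noncommutative polynomial $p$ in the variables and their adjoints.

Let $\fB$ consist of the bounded matrix sequences $b=(b_n)$ such that, for every $\varepsilon>0$, some polynomial $p$ satisfies $\limsup_n\|b_n-p(\mathbf G_n)\|<\varepsilon$. This is a $C^*$-algebra of operators on $\bigoplus_n\mathbb C^n$. The map $(p(\mathbf G_n))\mapsto p(\mathbf g)$ extends to a $*$-homomorphism $\pi:\fB\to\fA$ with
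\begin{equation}\label{eq:pi}
\|\pi b\|=\lim_n\|b_n\|,\qquad \tau(\pi b)=\lim_n\tfrac1n\operatorname{Tr}b_n .
\end{equation}
For $b\in\fB$ we say that $b_n$ converges strongly to $\pi b$. The norm identity also holds for matrices over $\fB$, because injective $*$-homomorphisms are isometric. For self-adjoint $b$, the extreme eigenvalues and the eigenvalue distribution of $b_n$ converge to the spectral edges and the distribution of $\pi b$.

\begin{definition}
Matrix data sets $\Sigma_n$ \emph{converge strongly} to $\Sigma$ if the sequence $(\Sigma_n)$ is a data set over $\fB$ whose image under $\pi$ is $\Sigma$.
\end{definition}

For an infinite index set $\cS$, we write $\fB_\cS$ and $\Sigma_\cS$ for the restrictions to $n\in\cS$. Then $\fB_\cS$ is a $C^*$-algebra, and $\pi$ factors through it.

The main example is the \emph{Gaussian polynomial model}. Here $\mathbf G_n$ consists of independent real matrices with independent $\mathcal N(0,1/n)$ entries, and of projections $\operatorname{diag}(I_{\alpha n},0)$ with $\alpha$ rational. The size $n$ runs through the multiples of a common denominator. Each block of each coefficient is a fixed polynomial in $\mathbf G_n$ with continuous periodic scalar coefficients, and $M$ is a sum of terms $p^*p$ with such polynomials $p$.

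By Schultz's real version \cite{Schultz} of the theorem of Haagerup and Thorbj{\o}rnsen \cite{HT}, the Gaussian matrices converge strongly, almost surely, to a free circular family with faithful trace. The projections are included by cutting all matrices into equal square blocks. Other strongly convergent ensembles are surveyed in \cite{vH}.

\section{The Main Results}\label{sec:main}

\subsection{Dimension-Free Structure of the Stabilizing Solution}

Constructing a stabilizing solution as a monotone limit of finite-horizon solutions is classical; compare \cite{DAM}. We need two further properties: convergence in operator norm, and a bound that does not involve the size of the certificate.

\begin{proposition}\label{prop:exist}
Let $\Sigma$ be a data set over $\fA$ that satisfies \eqref{eq:det} and has a certificate $(Y,K,W)$ of level $\gamma_1<\gamma$. Then the following hold at level $\gamma$.
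\begin{itemize}
\item[(i)] The solution $X_T$ of \eqref{eq:ric} with $X_T(T)=0$ exists on $[0,T]$. As $T\to\infty$ it converges in norm, locally uniformly, to an admissible solution $\tilde X\preceq Y$ with values in $\fA$.
\item[(ii)] $\tilde X$ is stabilizing, and it is the only periodic stabilizing solution.
\item[(iii)] For every $\kappa$ satisfying \eqref{eq:kappa},
\[
\|\tilde X\|_\infty\le\Big(\frac{\gamma(1+\gamma_1)\kappa}{\gamma-\gamma_1}\Big)^2,\qquad R^\sharp(\tilde X)\preceq-(\gamma^2-\gamma_1^2)I .
\]
\end{itemize}
\end{proposition}

\begin{proof}
\emph{Step 1: finite horizons.}
For $X\succeq0$ we have $R_{22}(X)\succeq I$ and $\ip{R^\sharp(X)u_1}{u_1}=\min_{u_2}\ip{R(X)u}{u}$, which increases with $X$. The certificate inequality at $x=0$ therefore gives
\begin{equation}\label{eq:margin}
R^\sharp(X)\preceq-(\gamma^2-\gamma_1^2)I\qquad\text{whenever }0\preceq X\preceq Y .
\end{equation}
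On this order interval, $R(X)^{-1}$, $F(X)$, $W(X)$ and $\cG(X)$ are bounded and Lipschitz in $X$.

Solve \eqref{eq:ric} backward in $\fA$ from $X_T(T)=0$, for as long as \eqref{eq:sign} holds. We apply \eqref{eq:ito} and \eqref{eq:sq} to two feedback laws. With $u_1=0$ and $v_2^{X_T}=0$ we get $\ip{X_T(t_0)\xi}{\xi}\ge J\ge0$. With $v_1^{X_T}=0$ and $u_2=Kx+Wu_1$ we get $\ip{X_T(t_0)\xi}{\xi}\le J\le\ip{Y(t_0)\xi}{\xi}$. Thus $0\preceq X_T\preceq Y$, and by \eqref{eq:margin} the solution extends to $[0,T]$. For $T'>T$, the law $v_1^{X_T}=0$, $v_2^{X_{T'}}=0$ shows in the same way that $X_T\preceq X_{T'}$.

\emph{Step 2: a bound independent of $Y$.}
A constant $\kappa$ as in \eqref{eq:kappa} exists: take $u_1=0$ and $u_2=Kx$. For an input $u_1$, let $\Lambda u_1$ be the trajectory from $0$ with $u_2=Kx+Wu_1$. By \eqref{eq:ito} at level $\gamma_1$,
\begin{equation}\label{eq:Lam}
\|\Lambda u_1\|_+\le\gamma_1\|u_1\| .
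\end{equation}
Let $\zeta_T=\zeta_{X_T}$, with state $x_T$ and first input $u_{1,T}$. Let $\zeta^0$, with first input $u_1^0$, be the restriction to $[t_0,T]$ of a trajectory given by \eqref{eq:kappa}. The trajectory
\[
\zeta=\zeta^0+\Lambda(u_{1,T}-u_1^0)
\]
starts from $\xi$ and has first input $u_{1,T}$. Hence $J(\zeta-\zeta_T)\ge0$, and \eqref{eq:pyth} gives $J(\zeta)\ge J(\zeta_T)=\ip{X_T(t_0)\xi}{\xi}\ge0$. It follows that
\[
\gamma\|u_{1,T}\|\le\|\zeta_T\|_+\le\|\zeta\|_+\le(1+\gamma_1)\kappa|\xi|+\gamma_1\|u_{1,T}\| .
\]
Solving this inequality and using \eqref{eq:det}, we obtain
\begin{equation}\label{eq:L2}
\ip{X_T(t_0)\xi}{\xi}^{1/2}\le\|\zeta_T\|_+\le\frac{\gamma(1+\gamma_1)\kappa}{\gamma-\gamma_1}|\xi|,\qquad
\E\int_{t_0}^T|x_T|^2dt\le C|\xi|^2 .
\end{equation}

\emph{Step 3: convergence in norm.}
Let $t_0<T<T'$. Let $\zeta'$, with state $x'$, be the restriction of $\zeta_{T'}$ to $[t_0,T]$. Let $\zeta$ be the trajectory from $\xi$ with the same first input as $\zeta'$ and with $v_2^{X_T}=0$. Then $J(\zeta)\le\ip{X_T(t_0)\xi}{\xi}$. Let $y$ be the state of $\zeta-\zeta'$, and put $P=X_{T'}(T)$. Identity \eqref{eq:pyth} for $X_{T'}$ on $[t_0,T]$ gives
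\[
\ip{(X_{T'}-X_T)(t_0)\xi}{\xi}\le\E\ip{Px'(T)}{x'(T)}+2\operatorname{Re}\E\ip{Px'(T)}{y(T)}-\|\zeta-\zeta'\|_+^2 .
\]
The trajectory $\zeta-\zeta'$ starts from $0$ and has zero first input. It\^o's formula for $|y|^2$ and \eqref{eq:det} therefore give $\E|y(T)|^2\le C\|\zeta-\zeta'\|_+^2$. So the right side above is at most $C\,\E|x_{T'}(T)|^2$, while the left side is nonincreasing in $T$. Averaging over $T\in(t_0,T_1)$ and using \eqref{eq:L2}, we find
\[
\|X_{T'}(t_0)-X_{T_1}(t_0)\|\le C/(T_1-t_0),\qquad t_0<T_1<T' .
\]
The limit $\tilde X$ thus lies in $\fA$ and solves \eqref{eq:ric}. It is periodic because $X_{T+\theta}(t+\theta)=X_T(t)$. With \eqref{eq:margin} and \eqref{eq:L2}, this proves (i) and (iii).

\emph{Step 4: stability and uniqueness.}
The gains $F(X_T)$ converge locally uniformly. By \eqref{eq:L2}, the closed loop of $\tilde X$ therefore satisfies $\E\int_{t_0}^\infty|x|^2dt\le C|\xi|^2$. We apply Datko's argument \cite{Datko}. By the Markov property, $f(t)=\int_t^\infty\E|x|^2ds$ satisfies $f\le-Cf'$, so it decays exponentially. Moreover $\frac d{dt}\E|x|^2\ge-C\,\E|x|^2$, so $\E|x(t)|^2\le Cf(t)$. Hence $\tilde X$ is stabilizing.

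If $X$ and $X'$ are periodic stabilizing solutions, then \eqref{eq:pyth} on $[t_0,\infty)$ gives $\ip{(X'-X)(t_0)\xi}{\xi}=J(\zeta_{X'}-\zeta_X)$. Exchanging $X$ and $X'$ changes the sign of the left side only. Hence $X=X'$.
\end{proof}

For real matrix data, $X_T$ and hence $\tilde X$ are real.

\subsection{Convergence Analysis of the Iteration in Operator Norm}

For matrices, the monotone convergence of the iteration is the subject of \cite{W}. For related iterations, a local quadratic rate appears in \cite{LFAR} and a global linear rate in \cite{CBJ}. Monotonicity alone does not give norm convergence in a $C^*$-algebra, so we give a full proof.

\begin{proposition}\label{prop:iter}
Under the assumptions of Proposition~\ref{prop:exist}, the algorithm is well defined and all its iterates take values in $\fA$. For each $h$, $\|Z^{(h,j)}-Z^{(h)}\|_\infty\to0$ as $j\to\infty$. There are constants $\rho<1$ and $C$, independent of $h$, such that $E_h=\tilde X-X^{(h)}$ satisfies
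\[
0\preceq E_{h+1}\preceq\rho E_h,\qquad \|E_{h+1}\|_\infty\le C\|E_h\|_\infty^2 .
\]
Consequently there is an $h_0$ with $\nu(\varepsilon)\le h_0+\log_2\log_2(1/\varepsilon)$ for all $\varepsilon\le\frac12$.
\end{proposition}

\begin{proof}
\emph{Step 1: the iterates exist.}
We show by induction that $X=X^{(h)}$ is periodic and $\fA$-valued, that $0\preceq X\preceq\tilde X$ and $\Delta(X)\succeq0$, and that $\Sigma^X$ satisfies \eqref{eq:det}. This holds for $X=0$, since $F(0)=0$ and $\Delta(0)=M$.

Assume it for $X$. In \eqref{eq:inner} take $Z=\tilde X-X$, and choose $v$ so that $v_2^{\tilde X}=0$. This gives a certificate for $\Sigma^X$ at every level. Proposition~\ref{prop:exist}, applied to $\Sigma^X$, yields the $\fA$-valued stabilizing solution $Z=Z^{(h)}$. It also gives the convergence of $Z^{(h,j)}$ and $0\preceq Z\preceq\tilde X-X$.

Put $X'=X+Z$ and $e=F_1(X)-F_1(X')$. By \eqref{eq:inner}, the equation for $Z$ says that
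\[
\min_{u_2}\cQ_\gamma[X']\big(x,(F_1(X)x,u_2)\big)=0,
\]
and the minimizing law $u=\Theta x$ is stabilizing. By \eqref{eq:sq},
\begin{equation}\label{eq:res}
\Delta(X')=-e^*R^\sharp(X')e\succeq0,\qquad \Theta=F(X')+\begin{pmatrix}I\\W(X')\end{pmatrix}e .
\end{equation}
With \eqref{eq:margin}, this gives $|(F(X')-\Theta)x|^2\le C\ip{\Delta(X')x}{x}$. Now \eqref{eq:iss} implies \eqref{eq:det} for $\Sigma^{X'}$, which completes the induction.

\emph{Step 2: the linear rate.}
From here on the constants are independent of $h$, because all iterates lie between $0$ and $\tilde X$. We work on $[t_0,\infty)$ with square integrable trajectories. Define seminorms by
\[
a(\zeta)^2=\E\int\big(\ip{\Delta(X)x}{x}+\ip{R_{22}(X)v_2^X}{v_2^X}\big)dt,\qquad
b(\zeta)^2=-\E\int\ip{R^\sharp(X)v_1^X}{v_1^X}dt .
\]
Then $J(\zeta)=\ip{X(t_0)\xi}{\xi}+a(\zeta)^2-b(\zeta)^2$. The trajectory $\zeta'$ from $\xi$ with $u=\Theta x$ has $J(\zeta')=\ip{X'(t_0)\xi}{\xi}$ and $b(\zeta')=0$. Hence $a(\zeta')^2=\ip{Z(t_0)\xi}{\xi}$.

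Let $\bar u$ be the first input of $\zeta_{\tilde X}-\zeta'$, and put $\eta=\Lambda\bar u$. By \eqref{eq:Lam} and \eqref{eq:det}, $\eta$ is square integrable, and
\[
a(\eta)^2-b(\eta)^2=J(\eta)\le-(\gamma^2-\gamma_1^2)\|\bar u\|^2,\qquad a(\eta)\le b(\eta)\le C\|\bar u\| .
\]
The trajectories $\zeta'+\eta$ and $\zeta_{\tilde X}$ have the same initial state and the same first input. By \eqref{eq:pyth},
\begin{align*}
\ip{\tilde X(t_0)\xi}{\xi}\le J(\zeta'+\eta)
&\le\ip{X'(t_0)\xi}{\xi}+2a(\zeta')a(\eta)+J(\eta)\\
&\le\ip{X'(t_0)\xi}{\xi}+C\,a(\zeta')^2 .
\end{align*}
Thus $E_{h+1}\preceq CZ=C(E_h-E_{h+1})$, and we may take $\rho=C/(1+C)$.

\emph{Step 3: the quadratic rate.}
Apply \eqref{eq:ito} and the first line of \eqref{eq:sq} to $X'$ and $\zeta_{\tilde X}$. By \eqref{eq:res} and the Lipschitz property of $F$,
\[
\|E_{h+1}\|_\infty\le C\big(\|\Delta(X')\|_\infty+\|F(\tilde X)-F(X')\|_\infty^2\big)\le C\big(\|Z\|_\infty^2+\|E_{h+1}\|_\infty^2\big)\le C\|E_h\|_\infty^2 .
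\]
Take $C\ge1$. By Step 2 there is an $h_1$ with $C\|E_{h_1}\|_\infty\le\frac12$. Then $\|Z^{(h)}\|_\infty\le\|E_h\|_\infty\le2^{-2^{h-h_1}}$ for $h\ge h_1$.
\end{proof}

\subsection{The Threshold and the Limit of the Iteration Counts}

We apply the two propositions to the direct sum $\Sigma_\cS$. This treats infinitely many dimensions as one equation.

\begin{lemma}\label{lem:lift}
Let $\Sigma_n$ converge strongly to $\Sigma$, and let $\Sigma$ satisfy \textup{(H1)}. Put $\cS=\{n\ge n_0\}$.
\begin{itemize}
\item[(i)] For large $n_0$, $\Sigma_\cS$ satisfies \textup{(H1)}, and it satisfies \textup{(H2)} if $\Sigma$ does.
\item[(ii)] If $\gamma>\gamma_*(\Sigma)$, then $\Sigma$ satisfies \textup{(H2)}, and for large $n_0$ the data set $\Sigma_\cS$ has a certificate of level $\gamma$ with entries in $\fB_\cS$.
\end{itemize}
In particular, $\limsup_n\gamma_*(\Sigma_n)\le\gamma_*(\Sigma)$.
\end{lemma}

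\begin{proof}
(i) Adding small multiples of $I$, we may assume $\Pi\succ0$ and $P\succ0$. The hypotheses are then strict operator inequalities, polynomial in the coefficients and in $\Pi,\dot\Pi,P,\dot P,\Theta$. They persist when $\Pi,P$ are perturbed slightly in $C^1$ and $\Theta$ uniformly. By Fej\'er's theorem we may take these functions to be trigonometric polynomials whose coefficients are polynomials in $\mathbf g$, with $\Pi$ and $P$ formally self-adjoint. Now substitute $\mathbf G_n$ for $\mathbf g$. By \eqref{eq:pi} and equicontinuity on $[0,\theta]$, the inequalities hold for all large $n$ with a common margin.

(ii) Choose $\gamma_1\in(\gamma_*(\Sigma),\gamma)$. By Proposition~\ref{prop:exist}, the solution at level $\gamma_1$ gives a certificate $(Y,K,W)$ with entries in $\fA$. Choose $\eta>0$ with $(1+\eta)\gamma_1^2<\gamma^2$. For $u_2=Kx+Wu_1$,
\[
\cQ_\gamma[(1+\eta)Y]\le-\eta\big(\ip{Mx}{x}+|u_2|^2\big)-\big(\gamma^2-(1+\eta)\gamma_1^2\big)|u_1|^2 .
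\]
Add to $(1+\eta)Y$ a small multiple of $\Pi$, and then a smaller multiple of $I$. By \eqref{eq:Pi} we obtain $Y'\succ0$ with $\cQ_\gamma[Y']\le-\delta'(|x|^2+|u_1|^2)$ for some $\delta'>0$. Setting $u_1=0$ gives (H2). These inequalities are strict, so they pass to $\Sigma_\cS$ as in (i).
\end{proof}

\begin{theorem}\label{thm:main}
Let $\Sigma_n$ converge strongly to a data set $\Sigma$ satisfying \textup{(H1)} and \textup{(H2)}. Put $\gamma_\infty=\gamma_*(\Sigma)$. Quantities with subscript $n$ refer to $\Sigma_n$, and the others to $\Sigma$. Then:
\begin{enumerate}
\item $\gamma_*(\Sigma_n)\to\gamma_\infty$ in $[0,\infty]$. In particular, if $\gamma<\gamma_\infty$, then \eqref{eq:ric} has no admissible solution for all large $n$.
\item If $\gamma>\gamma_\infty$, there is an $n_0$ such that for $n\ge n_0$ equation \eqref{eq:ric} has an admissible stabilizing solution $\tilde X_n$, and the algorithm converges to it. For every $t$ and $h$, the matrices $\tilde X_n(t)$ and $X_n^{(h)}(t)$ converge strongly to $\tilde X(t)$ and $X^{(h)}(t)$.
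\item If $\gamma>\gamma_\infty$, there is an $h_0$ such that
\[
\nu_n(\varepsilon)\le h_0+\log_2\log_2(1/\varepsilon)\qquad\text{for all }n\ge n_0,\ \varepsilon\le\tfrac12 .
\]
Moreover, for every $\varepsilon>0$ outside a countable set determined by $\Sigma$ and $\gamma$, and for every $h$,
\[
\nu_n(\varepsilon)=\nu(\varepsilon)\quad\text{and}\quad\nu_n^{(h)}(\varepsilon)=\nu^{(h)}(\varepsilon)\qquad\text{for all large }n .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
1. Lemma~\ref{lem:lift} gives the upper bound. For the lower bound, let
\[
\liminf_n\gamma_*(\Sigma_n)<\gamma_1<\gamma_2<\gamma .
\]
By Lemma~\ref{lem:lift}(i) there is an infinite set $\cS$ such that $\Sigma_\cS$ satisfies (H1) and (H2), and each $\Sigma_n$ with $n\in\cS$ has a certificate of level $\gamma_1$. The norms of these certificates may be unbounded. However, \eqref{eq:kappa} holds with one $\kappa$ for all $n\in\cS$.

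Let $Y_n$ be the stabilizing solution for $\Sigma_n$ at level $\gamma_2$. By Proposition~\ref{prop:exist}(iii), $Y_n$ and $R(Y_n)^{-1}$ are bounded uniformly in $n$. By \eqref{eq:ric}, so is $\dot Y_n$. The coefficients are equicontinuous, hence so are $\dot Y_n$, $F(Y_n)$ and $W(Y_n)$. Therefore $\bigoplus_{n\in\cS}Y_n$ gives a certificate of level $\gamma_2$ for $\Sigma_\cS$.

This certificate is not assumed to lie in $\fB_\cS$. Proposition~\ref{prop:exist}(i), applied over $\fB_\cS$, nevertheless yields an admissible solution of level $\gamma$ with values in $\fB_\cS$. Its image under $\pi$ is an admissible solution for $\Sigma$. Hence $\gamma_\infty\le\gamma$, which proves the lower bound.

2. Apply Lemma~\ref{lem:lift} at a level between $\gamma_\infty$ and $\gamma$. Propositions~\ref{prop:exist} and~\ref{prop:iter} then apply to $\Sigma_\cS$ with $\cS=\{n\ge n_0\}$, to each $\Sigma_n$ with $n\ge n_0$, and to $\Sigma$. By these propositions, $\tilde X$, $Z^{(h)}$ and $Z^{(h,j)}$ are obtained from the coefficients by algebraic operations, inverses, square roots, solving terminal value problems, and norm limits. Unital $*$-homomorphisms commute with each of these operations. So the objects belonging to $\Sigma_\cS$ lie in $\fB_\cS$, their coordinates are the objects belonging to $\Sigma_n$, and their images under $\pi$ are the objects belonging to $\Sigma$. This is the asserted strong convergence.

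3. The norm in $\fB_\cS$ is the supremum of the coordinate norms. The first claim is therefore Proposition~\ref{prop:iter} for $\Sigma_\cS$. By the proof of part 2, \eqref{eq:pi} and equicontinuity,
\[
\|Z_n^{(h)}\|_\infty\to\|Z^{(h)}\|_\infty,\qquad
\|Z_n^{(h,j+1)}-Z_n^{(h,j)}\|_\infty\to\|Z^{(h,j+1)}-Z^{(h,j)}\|_\infty .
\]
Let $\varepsilon$ differ from these countably many limits. The counts $\nu(\varepsilon)$ and $\nu^{(h)}(\varepsilon)$ are finite, so each is determined by finitely many strict inequalities. The same inequalities hold for all large $n$.
\end{proof}

\begin{remark}\label{rem:needed}
By Lemma~\ref{lem:lift}, (H2) follows from (H1) when $\gamma_\infty<\infty$. It cannot be omitted in general. Let $S_n$ be the nilpotent shift, $A_0=S_n-\frac12I$ and $M=I$, and let all other coefficients vanish. Since $A_0$ is Hurwitz, $\gamma_*(\Sigma_n)=0$. By a diagonal argument, a subsequence of $S_n$ converges strongly to some $s$. As $\|(S_n-\frac34I)^{-1}\|\to\infty$, the spectrum of $s$ contains $\frac34$. The limit system is unstable, so $\gamma_*(\Sigma)=\infty$.
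\end{remark}

\begin{corollary}\label{cor:prob}
Consider a Gaussian polynomial model whose limit satisfies \textup{(H1)} and \textup{(H2)}. Then the conclusions of Theorem~\ref{thm:main} hold almost surely. Suppose also that $\gamma_\infty<\infty$, and fix $\delta>0$, $\gamma>\gamma_\infty$, $h$ and a nonexceptional $\varepsilon$. There is a $c>0$ such that, for all large $n$,
\[
\mathbb P\Big(|\gamma_*(\Sigma_n)-\gamma_\infty|\le\delta,\ \ \nu_n(\varepsilon)=\nu(\varepsilon),\ \ \nu_n^{(h)}(\varepsilon)=\nu^{(h)}(\varepsilon)\Big)\ge1-e^{-cn}.
\]
\end{corollary}

\begin{proof}
The first claim follows from almost sure strong convergence. For the second, enumerate the polynomials with coefficients in $\mathbb Q+i\mathbb Q$ as $p_1,p_2,\dots$. There is a $j$ with the following property: the displayed event holds for every tuple of size $n\ge j$ for which the norms and normalized traces of $p_1,\dots,p_j$ are within $1/j$ of their limits. Otherwise the counterexamples would form a strongly convergent sequence contradicting Theorem~\ref{thm:main}.

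Outside a set of exponentially small probability, all the Gaussian matrices have norm at most $3$. There each of these $2j$ statistics is an $O(n^{-1/2})$-Lipschitz function of the underlying standard Gaussian variables. Extend each to a Lipschitz function on the whole space. The extensions converge in probability to the same limits, and Gaussian concentration gives the bound.
\end{proof}

\subsection{The Exact Threshold of a Gaussian Ensemble}

Fix $r\ge1$, $\sigma,\beta>0$ and rational numbers $\alpha_1>0$, $\alpha_2\ge0$, and put $\alpha_0=1$. For $i=0,1,2$, let $G_i$ be independent $rn\times\alpha_in$ matrices with independent $\mathcal N(0,1/n)$ entries. Stacking the $r$ diffusion coefficients vertically, define $\Sigma_n$ by
\begin{equation}\label{eq:ens}
A_0=-\tfrac12I,\quad B_0=0,\quad M=I,\quad (A_k)_{k=1}^r=\sigma G_0,\quad (B_{k1})_{k=1}^r=G_1,\quad (B_{k2})_{k=1}^r=\beta G_2 .
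\end{equation}
Player $i$ has $\alpha_in$ inputs. For $X\succ0$ put
\[
N(X)=I_r\otimes X^{-1}+\beta^2G_2G_2^*-\gamma^{-2}G_1G_1^*,\qquad \Psi(X)=I+\sigma^2G_0^*N(X)^{-1}G_0 .
\]
By the Woodbury identity, $R^\sharp(X)=-\gamma^2I+G_1^*(I_r\otimes X^{-1}+\beta^2G_2G_2^*)^{-1}G_1$. So \eqref{eq:sign} is equivalent to $N(X)\succ0$, and we regard $\Psi(X)$ as defined only in that case. The same identity shows that the constant admissible solutions are the fixed points of $\Psi$; they satisfy $X\succeq I$, as \eqref{eq:sq} with $u_1=0$ and $v_2^X=0$ shows. The map $\Psi$ is order preserving.

From now on $G_i$ also denotes the strong limit, $\tau$ is faithful, and $\tau_r=\operatorname{Tr}_r\otimes\tau$, so that $\tau_r(I)=r$. In the limit algebra put $X_0=I$ and $X_{j+1}=\Psi(X_j)$, for as long as this is defined.

The first lemma locates a spectral edge through the inverse of the Stieltjes transform, by the method of \cite{SC}. Its variational form is in the spirit of \cite{Lehner}.

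\begin{lemma}\label{lem:edge}
Let $U=I_r\otimes U_0$, where $U_0$ is self-adjoint and free from the algebra generated by the blocks of $G_0,G_1,G_2$. Let $c_0,c_1\in\mathbb R$ and $c_2\ge0$. Put
\[
N=U+\sum_{i=0}^2c_iG_iG_i^*,\qquad \omega(q)=\sum_{i=0}^2\frac{\alpha_ic_i}{1+c_iq},\qquad g(s)=\tau_r\big((U+s)^{-1}\big).
\]
Call $q\ge0$ regular if $1+c_iq>0$ for all $i$ and $U+\omega(q)\succ0$.
\begin{itemize}
\item[(i)] If $N\succ0$, then $q=\tau_r(N^{-1})$ is regular, $g(\omega(q))=q$, and $\tau(G_0^*N^{-1}G_0)=q/(1+c_0q)$.
\item[(ii)] If $q$ is regular and $g(\omega(q))\le q$, then $N\succeq0$, and $\tau_r((N+\lambda)^{-1})<q$ for all $\lambda>0$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $-\lambda_0$ be the bottom of the spectrum of $N$, and let $f(\lambda)=\tau_r((N+\lambda)^{-1})$ for $\lambda>\lambda_0$. By freeness, $U_0$ can be modelled by orthogonally invariant matrices independent of the Gaussian ones. For large $\lambda$,
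\begin{equation}\label{eq:MP}
f(\lambda)=g\big(\lambda+\omega(f(\lambda))\big),\qquad \tau\big(G_0^*(N+\lambda)^{-1}G_0\big)=\frac{f(\lambda)}{1+c_0f(\lambda)} .
\end{equation}
The first identity is the Marchenko--Pastur equation \cite{MP,SB}, which allows weights of either sign. The second follows from the Sherman--Morrison formula applied to each column of $G_0$.

We use the following fact twice. If a Stieltjes transform continues analytically across a real point, with real values on the real axis, then its measure vanishes near that point. Since the trace is faithful, the point is then outside the spectrum.

(i) Put $s(\lambda)=\lambda+\omega(f(\lambda))$. Let $(\lambda_1,\infty)\subset(\lambda_0,\infty)$ be the largest interval on which all $1+c_if>0$ and $U+s\succ0$. By analyticity, \eqref{eq:MP} holds on it. Also $s'\ge1$, since $\omega'\le0$ and $f'<0$. Suppose that $\lambda_1>\lambda_0$. As $s$ is bounded below, all $1+c_if(\lambda_1)$ are positive. Then $g=f\circ s^{-1}$ continues across $s(\lambda_1)$, so $U+s(\lambda_1)\succ0$. This contradicts maximality. Hence $\lambda_1=\lambda_0$, and (i) is the case $\lambda=0$.

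(ii) All points of $[0,q]$ are regular, and $g(\omega(0))>0$. After decreasing $q$ we may assume $g(\omega(q))=q$. For $\lambda>\max(\lambda_0,0)$, the equality $f(\lambda)=q$ would give $q=g(\lambda+\omega(q))<q$. Since $f(\infty)=0$, it follows that $f(\lambda)<q$ there.

It remains to exclude $\lambda_0>0$. In that case let $q_0=f(\lambda_0+)\le q$. The function $\ell=g^{-1}-\omega$ is analytic on $(0,q]$ and satisfies $\ell(f(\lambda))=\lambda$, $\ell(q_0)=\lambda_0$ and $\ell(q)=0$. We have $\ell'(q_0)=0$, since otherwise $f$ would continue across $\lambda_0$. Now
\[
a^2\ell'(a)=-\frac{g^2}{|g'|}\big(g^{-1}(a)\big)+\sum_i\alpha_i\Big(\frac{c_ia}{1+c_ia}\Big)^2 .
\]
The Cauchy--Schwarz inequality gives $gg''\ge2g'^2$, so $g^2/|g'|$ is nondecreasing. As $g^{-1}$ decreases, both terms on the right are nondecreasing in $a$. Thus $\ell'\ge0$ on $[q_0,q]$, and $0=\ell(q)\ge\lambda_0>0$, a contradiction.
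\end{proof}

The iterate $X_j$ is built from the same $G_i$ that occur in $N(X_j)$. The next lemma shows that this dependence is harmless. It uses a standard device from the theory of $R$-diagonal elements \cite{NS}.

\begin{lemma}\label{lem:free}
If $X_j$ is defined, the conclusions of Lemma~\ref{lem:edge} hold for $U_0=X_j^{-1}-\delta$, for every real $\delta$.
\end{lemma}

\begin{proof}
The joint law of the Gaussian matrices is unchanged when all are multiplied on the left by $I_r\otimes O$, with $O$ an independent Haar orthogonal matrix. Such an $O$ is asymptotically $*$-free from the Gaussian matrices and the projections \cite{CS}. Since the traces are faithful, we may therefore realize the limit as $G_i=(I_r\otimes o)G_i'$. Here the $G_i'$ have the same joint distribution as the $G_i$, and $o$ is a Haar unitary that is $*$-free from the algebra $\mathcal C$ generated by the blocks of the $G_i'$ and the projections.

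The algebras $\mathcal C_l=o^{-l}\mathcal Co^l$, $l\ge0$, are free. The element $\Psi(X)$ is a function of $o^*Xo$ and the $G_i'$. By induction, $X_j\in C^*(\mathcal C_0,\dots,\mathcal C_{j-1})$, so $o^*X_jo\in C^*(\mathcal C_1,\dots,\mathcal C_j)$ is free from $\mathcal C$. Conjugating $N$ by $I_r\otimes o$ replaces $(U_0,G_i)$ with $(o^*U_0o,G_i')$. It changes none of the spectra or traces in Lemma~\ref{lem:edge}.
\end{proof}

For a sequence $\mathbf q=(q_i)_{i\ge1}$ of positive numbers, put $y_0=0$ and, for $i\ge1$,
\begin{equation}\label{eq:d}
y_i=1-\frac{q_i}{r(1+\sigma^2q_{i+1})},\qquad
d_i=\frac{\alpha_2\beta^2q_i}{1+\beta^2q_i}+\frac{\sigma^2q_i}{1+\sigma^2q_i}\,y_{i-1}-r\,y_i .
\end{equation}

\begin{theorem}\label{thm:exact}
For the ensemble \eqref{eq:ens}, almost surely $\gamma_*(\Sigma_n)\to\gamma_\infty=\gamma_*(\Sigma)$, and
\begin{equation}\label{eq:formula}
\gamma_\infty^2=\inf_{\mathbf q}\ \sup_{i\ge1}\ q_i\Big(1+\frac{\alpha_1}{d_i}\Big).
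\end{equation}
The infimum is over the positive sequences with all $d_i>0$, and $\inf\emptyset=\infty$.
\end{theorem}

\begin{proof}
Let $\bar\gamma^2$ be the right side of \eqref{eq:formula}. Since $M=I$, (H1) holds. By Lemma~\ref{lem:lift} it suffices to prove $\gamma_*(\Sigma)\le\bar\gamma\le\liminf_n\gamma_*(\Sigma_n)$.

\emph{Step 1: one step of the recursion.}
Write $p(q)=1+\sigma^2q$. For $z>-1$ put
\[
N_z(X)=N(X)+\frac{\sigma^2z}{1+z}G_0G_0^* .
\]
For this operator, the function $\omega$ of Lemma~\ref{lem:edge} is
\[
\omega(z,q)=\frac{\sigma^2z}{1+zp(q)}+\frac{\alpha_2\beta^2}{1+\beta^2q}-\frac{\alpha_1}{\gamma^2-q},
\]
and the conditions $1+c_iq>0$ read $1+zp(q)>0$ and $q<\gamma^2$.

Suppose that $X_{j+1}$ is defined, and write $X_{j+1}=I+V$. Then $I+zX_{j+1}=(1+z)(I+\frac z{1+z}V)$, and hence
\begin{equation}\label{eq:equiv}
X_{j+1}^{-1}+z\succ0\iff N_z(X_j)\succ0 .
\end{equation}
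In that case the Woodbury identity gives
\[
(X_{j+1}^{-1}+z)^{-1}=\frac1{1+z}+\frac{\sigma^2}{(1+z)^2}G_0^*N_z(X_j)^{-1}G_0 .
\]
By Lemmas~\ref{lem:edge}(i) and~\ref{lem:free},
\begin{equation}\label{eq:step}
\tau\big((X_{j+1}^{-1}+z)^{-1}\big)=\big(p(q)^{-1}+z\big)^{-1},\qquad q=\tau_r\big(N_z(X_j)^{-1}\big).
\end{equation}

Given $\mathbf q$, put $p_i=p(q_i)$, $z_0=0$, and $z_i=ry_i/q_i=r/q_i-1/p_{i+1}$ for $i\ge1$. Then $p_{i+1}^{-1}+z_i>0$ for all $i\ge0$, so $z_i>-1$. Also $z_{i-1}/(1+z_{i-1}p_i)=y_{i-1}/p_i$. Therefore
\begin{equation}\label{eq:link}
\omega(z_{i-1},q_i)-z_i=\frac{d_i}{q_i}-\frac{\alpha_1}{\gamma^2-q_i}.
\end{equation}

\emph{Step 2: $\gamma_*(\Sigma)\le\bar\gamma$.}
Let $\bar\gamma<\gamma_1<\gamma$. Choose $\mathbf q$ with $d_i>0$ and $q_i(1+\alpha_1/d_i)\le\gamma_1^2$ for all $i$. By \eqref{eq:link},
\[
\omega(z_{i-1},q_i)\ge z_i+\delta,\qquad \delta=\alpha_1(\gamma_1^{-2}-\gamma^{-2})>0 .
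\]
We show by induction on $j$ that $X_j$ is defined and that
\begin{equation}\label{eq:ind}
X_j^{-1}+z_i\succ0,\qquad \tau\big((X_j^{-1}+z_i)^{-1}\big)\le(p_{i+1}^{-1}+z_i)^{-1}\qquad\text{for all }i\ge0 .
\end{equation}
This holds for $X_0=I$, because $p_{i+1}\ge1$.

Assume \eqref{eq:ind} for $j$, and fix $i\ge0$. Consider $N_{z_i}(X_j)-\delta$, for which $U_0=X_j^{-1}-\delta$. We have $U_0+\omega(z_i,q_{i+1})\succeq X_j^{-1}+z_{i+1}\succ0$. So $q_{i+1}$ is regular, and
\[
g\big(\omega(z_i,q_{i+1})\big)\le r\,(p_{i+2}^{-1}+z_{i+1})^{-1}=q_{i+1}.
\]
Lemma~\ref{lem:edge}(ii) gives $N_{z_i}(X_j)\succeq\delta$ and $\tau_r(N_{z_i}(X_j)^{-1})<q_{i+1}$. The case $i=0$ shows that $N(X_j)\succeq\delta$, so $X_{j+1}$ is defined. Then \eqref{eq:equiv} and \eqref{eq:step} give \eqref{eq:ind} for $j+1$.

The sequence $X_j$ increases and is bounded by $1+\sigma^2\|G_0\|^2/\delta$. All inverses in $\Psi(X_j)$ are uniformly bounded. Its limit $X$ in the strong operator topology therefore satisfies $N(X)\succeq\delta$ and $X=\Psi(X)$. This gives a certificate of level $\gamma$.

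\emph{Step 3: $\bar\gamma\le\liminf_n\gamma_*(\Sigma_n)$.}
Let $\liminf_n\gamma_*(\Sigma_n)<\gamma_1<\gamma$. For infinitely many $n$, Proposition~\ref{prop:exist} gives a stabilizing solution at level $\gamma$, which is constant by uniqueness. It dominates the matrix iterates of $\Psi$ started at $I$. These iterates are therefore all defined, and they satisfy $R^\sharp\preceq-(\gamma^2-\gamma_1^2)I$. This margin passes to strong limits. By induction on $j$, every $X_j$ is defined and is the strong limit of the $j$th matrix iterates.

Fix $l\ge2$ and put $z_0=0$. For $i=1,\dots,l$ define
\[
q_i=\tau_r\big(N_{z_{i-1}}(X_{l-i})^{-1}\big),\qquad z_i=\omega(z_{i-1},q_i).
\]
To see that this is possible, suppose $X_{l-i+1}^{-1}+z_{i-1}\succ0$, which holds for $i=1$. Then $z_{i-1}>-1$, and \eqref{eq:equiv} gives $N_{z_{i-1}}(X_{l-i})\succ0$. By Lemma~\ref{lem:edge}(i),
\[
q_i<\gamma^2,\qquad 1+z_{i-1}p_i>0,\qquad X_{l-i}^{-1}+z_i\succ0,\qquad q_i=r\,\tau\big((X_{l-i}^{-1}+z_i)^{-1}\big).
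\]
For $i<l$, \eqref{eq:step} turns the last identity into $z_i=r/q_i-1/p_{i+1}$. So \eqref{eq:link} applies, and
\begin{equation}\label{eq:EL}
d_i/q_i=\alpha_1/(\gamma^2-q_i),\qquad 1\le i<l .
\end{equation}
Put $c=1+\sigma^2+\alpha_2\beta^2$. From $-1<z_i\le c-1-\alpha_1/(\gamma^2-q_i)$ we get
\begin{equation}\label{eq:box}
r/c\le q_i\le\gamma^2-\alpha_1/c,\qquad 1\le i<l .
\end{equation}
Let $l\to\infty$ along a diagonal subsequence. We obtain an infinite sequence satisfying \eqref{eq:EL} for all $i$, that is, $d_i>0$ and $q_i(1+\alpha_1/d_i)=\gamma^2$. Hence $\bar\gamma\le\gamma$.
\end{proof}

Constant sequences reduce \eqref{eq:formula} to bounds in one variable. For $q>0$ put
\[
y(q)=1-\frac q{r\,p(q)},\qquad d(q)=\frac{\alpha_2\beta^2q}{1+\beta^2q}-\Big(r-\frac{\sigma^2q}{p(q)}\Big)y(q),\qquad \phi(q)=q\Big(1+\frac{\alpha_1}{d(q)}\Big).
\]

\begin{corollary}\label{cor:const}
For the ensemble \eqref{eq:ens},
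\[
\inf\{\phi(q):d(q)>0\}\le\gamma_\infty^2\le\inf\{\phi(q):d(q)>0,\ y(q)\le0\},
\]
and the two bounds coincide if $\alpha_2=0$. Moreover, $\gamma_\infty<\infty$ if and only if
\[
r\sigma^2<1\qquad\text{or}\qquad \alpha_2>(r-1)\Big(1-\frac1{r\sigma^2}\Big).
\]
\end{corollary}

\begin{proof}
A constant sequence has $d_i=d(q)$ for $i\ge2$, and $d_1\ge d(q)$ if $y(q)\le0$. This gives the upper bound. If $\alpha_2=0$, then $d(q)>0$ forces $y(q)<0$, so the bounds coincide.

For the lower bound, let $\mathbf q$ have all $d_i>0$ and supremum at most $\gamma^2$ in \eqref{eq:formula}. By \eqref{eq:link}, $z_i\le\omega(z_{i-1},q_i)$, so the bounds \eqref{eq:box} hold for all $i$. Put $\underline q=\liminf q_i$ and $\bar z=\limsup z_i$. Since $\omega$ increases in $z$ and decreases in $q$,
\[
r/\underline q-1/p(\underline q)\le\bar z\le\omega(\bar z,\underline q).
\]
Choose $q\in(0,\underline q]$ with $r/q-1/p(q)=\bar z$. Then $\bar z\le\omega(\bar z,q)$, which says that $d(q)/q\ge\alpha_1/(\gamma^2-q)$. Thus $d(q)>0$ and $\phi(q)\le\gamma^2$.

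If $r\sigma^2<1$, then large $q$ have $y(q)<0<d(q)$, so $\gamma_\infty<\infty$. Now let $r\sigma^2\ge1$ and $\bar y=1-1/(r\sigma^2)$. Then $d(q)<\alpha_2-(r-1)\bar y$ for all $q$, so the stated condition is necessary.

Conversely, suppose that $(r-1)\bar y<\alpha'<\alpha_2$. Put $\bar y_0=0$ and $\bar y_i=\min\{\bar y,(\bar y_{i-1}+\alpha')/r\}$. This sequence reaches $\bar y$ after finitely many steps. The sequence defined by $q_{i+1}=q_i/(r\sigma^2(1-\bar y_i))$ is therefore eventually constant. As $q_1\to\infty$, we have $d_i\to\alpha_2+\bar y_{i-1}-r\bar y_i\ge\alpha_2-\alpha'$, uniformly in $i$. For large $q_1$ the supremum in \eqref{eq:formula} is finite.
\end{proof}

The last criterion is a high-dimensional game analogue of the scalar uncertainty threshold of \cite{AKG}. When it holds, Lemma~\ref{lem:lift} gives (H2), so Theorem~\ref{thm:main} and Corollary~\ref{cor:prob} apply in full.

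\section{Examples}\label{sec:ex}

The examples are worked analytically; we report no simulations.

\textbf{A periodic family modelled on the experiments of \cite{W}.}
The random matrices in \cite{W} are not normalized, and their norms grow with $n$. Our theorems therefore cover a normalized version of that family and not the family itself. Let $A_k(t)=a_k(t)G^{(k)}$ for $k=0,\dots,r$, where the $a_k$ are any continuous periodic functions and the $G^{(k)}$ are independent with $\mathcal N(0,1/n)$ entries. Let $M=0.1I+U^*U$ for another such matrix $U$. The nominal values $B_{01}=3I$, $B_{02}=7I$, $R_{11}=-4I$, $R_{22}=5I$ of \cite{W} become $B_{0i}=b_iI$ in our normalization, with $b_1=3/2$ and $b_2=7/\sqrt5$. First let $B_k=0$ for $k\ge1$.

In the limit algebra take $Y=sI$ and $u_2=-sb_2x$. Then
\[
\cQ_\gamma[Y]\le\big(Cs+\|M\|-s^2(b_2^2-b_1^2/\gamma^2)\big)|x|^2-\gamma^2\big|u_1-sb_1\gamma^{-2}x\big|^2 .
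\]
Since $b_1/b_2<\frac12$, this form is uniformly negative for $\gamma=\frac12$ and large $s$. It stays negative when sufficiently small periodic multiples of further Gaussian matrices are added to all the $B_{ki}$. For all these models $\gamma_\infty\le\frac12$. At the level $\gamma=1$ and a nonexceptional tolerance, the outer count and each inner count of Section~\ref{sec:alg} thus take a fixed value with probability at least $1-e^{-cn}$.

\textbf{Averaging the coefficients gives the wrong threshold.}
In \eqref{eq:ens} let $r=2$, $\sigma=\frac12$ and $\alpha_1=\alpha_2=\beta=1$. Replacing each $G_i^*(I_r\otimes X)G_j$ by its expectation for fixed $X$ predicts a squared critical level of $r/(1-r\sigma^2)=4$. In Corollary~\ref{cor:const},
\[
d(q)=\frac q{1+q}+1-\frac4{q+4}-\frac{32}{(q+4)^2},\qquad y(4)=0,\qquad \phi(4)=9 .
\]
The function $d$ is concave, and $q/(8-q)$ is convex on $(0,8)$. Comparing their tangents at $q=3$ shows that $d(q)<q/(8-q)$ on $(0,8)$, so $\phi>8$ wherever $d>0$. Hence $8\le\gamma_\infty^2\le9$, at least twice the averaged prediction.

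\textbf{Two classical special cases.}
For $r=1$, the equation $X=\Psi(X)$ is the Riccati equation of the discrete-time full-information $H_\infty$ problem for the plant $x^+=\sigma G_0x+G_1u_1+\beta G_2u_2$ with output $(x,u_2)$. Formula \eqref{eq:formula} gives the limit of its optimal attenuation level.

For $\alpha_2=0$ and $r\sigma^2<1$, the critical level is the stochastic $H_\infty$ norm from $u_1$ to $x$. By Corollary~\ref{cor:const}, its square converges to the minimum of the rational function $\phi$ over $q>r/(1-r\sigma^2)$. Setting $\sigma=0$ in this expression gives $(\sqrt r+\sqrt{\alpha_1})^2$, the known limit of $\|G_1\|^2$.

\end{document}
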